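\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=27mm]{geometry}

\newcommand{\exn}{{\bf E}}
\newcommand{\pr}{{\bf P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\deq}{\stackrel{d}{=}}
\newcommand{\todi}{\stackrel{d}{\longrightarrow}}
\newcommand{\ep}{\varepsilon}
\newcommand{\Va}{\operatorname{Var}}
\newcommand{\Co}{\operatorname{Cov}}
\newcommand{\one}{{\bf 1}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\He}{\operatorname{He}}

\newtheorem{theo}{Theorem}
\newtheorem*{prop}{Proposition}
\newtheorem{lemo}{Lemma}

\title{On the possible limit laws for the maximum of discretely sampled fractional Brownian motion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We find all the limit laws for the centered maximum of the fractional Brownian motion with Hurst parameter $H\to0$ over sets $\tau\subset(0,1]$ of $n\to\infty$ points. Under the constraint $\liminf\delta^{2H}\ge d$ on the minimal spacing $\delta$ of $\tau\cup\{0\}$, they are exactly the laws of $\max_{d/2\le s\le 1-d/2}(W_s+f(s))$, where $W$ is a Brownian motion and $f$ is non-random and upper semicontinuous. Thus a normal limit is guaranteed for $d=1$ and for no smaller~$d$. The proof rests on an exact identity. The maximum of a non-degenerate Gaussian vector is distributed, for every choice of the means, as the maximum of a Brownian motion with a non-random drift if and only if its covariance matrix obeys the maximum principle. The fractional Brownian motion with $H\le1/2$ meets this condition.
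\end{abstract}

\section{Introduction}

Denote by $\{B^H_t\}_{t\ge0}$ the fractional Brownian motion (fBM) with Hurst parameter $H\in(0,1)$, that is, the continuous centered Gaussian process with
\[
\exn B^H_sB^H_t=\tfrac12\bigl(s^{2H}+t^{2H}-|t-s|^{2H}\bigr).
\]
Throughout, $W$ is a standard Brownian motion (BM), and the $\zeta$'s with different subscripts are independent standard normal random variables, independent of~$W$.

Small values of $H$ arise in volatility modeling~\cite{GJR}, where the process is observed at finitely many times. For a grid $\tau=\{t_1<\cdots<t_n\}\subset(0,1]$, set $t_0:=0$ and
\[
B^{H,\tau}:=(B^H_{t_1},\ldots,B^H_{t_n}),\qquad \delta(\tau):=\min_{1\le i\le n}(t_i-t_{i-1}),
\]
and write $\overline x$ for the largest component of a vector~$x$. If $\tau$ is fixed and $H\to0$, then $B^{H,\tau}$ converges in law to the vector with components $(\zeta_i-\zeta_0)/\sqrt2$, see~\cite{BMNZ}. Borovkov and Zhitlukhin~\cite{BZ} let the grid grow at the same time. Their theorem states that
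\begin{equation}
\overline{B^{H,\tau}}-\sqrt{\ln n}\todi\zeta_0/\sqrt2
\quad\mbox{if}\quad n\to\infty,\quad H(\ln n)^2\to0,\quad H\ln\delta(\tau)\to0
\label{BZ}
\end{equation}
(for some non-uniform grids the centering has to be amended, see Section~2). The same normal law was recently observed in the simulations of~\cite{MM}. Normal limits are also known for maxima of strongly correlated stationary Gaussian sequences~\cite{MY}; see also~\cite{LM}.

How far can the conditions in~\eqref{BZ} be relaxed, and what takes the place of the normal law when they fail? We show that, with centering at the mean, the condition $H(\ln n)^2\to0$ can be dropped, whereas the one on $\delta(\tau)$ cannot be weakened. Moreover, for each lower bound on $\liminf H\ln\delta(\tau)$ we determine the whole set of possible limit laws.

Grids with nested clusters produce in the limit Gaussian processes indexed by trees, so one might expect that set to be hard to describe. In fact, a single BM with a non-random drift is always enough, and this is so even before passing to the limit. For $H\le1/2$ and any $\tau$, the variable $\overline{B^{H,\tau}}$ has \emph{exactly} the law of $\max_{0\le s\le1}(W_s+f(s))$ for some function~$f$. We also characterize the non-singular covariance matrices for which such an identity holds for all means.

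We have not found this identity in the literature, even for $n\ge3$ independent normal variables. In the inverse first-passage problem~\cite{CCCS} one also looks for a boundary, but there the law of the crossing time is prescribed for one starting point, while here the crossing probability is prescribed for all starting points. Our proof borrows three ideas. As in the method of images~\cite{Le,CHK}, the boundary is obtained as a zero set of an explicit solution to the heat equation. That solution is a truncated inclusion--exclusion sum, whose domain of positivity is studied by induction in the spirit of the work of Shearer~\cite{Sh} and Scott and Sokal~\cite{SS} on the Lov\'asz local lemma. The induction step uses the variation diminishing property of the Gaussian kernel~\cite{Ka}.

\section{The main results}

For $d\in[0,1]$, let $\cF_d$ be the class of upper semicontinuous (u.s.c.) functions $f\colon[0,1]\to[-\infty,\infty)$, $f\not\equiv-\infty$, that equal $-\infty$ outside $[d/2,1-d/2]$. Put
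\[
M(f):=\max_{0\le s\le1}\bigl(W_s+f(s)\bigr).
\]

\begin{theo}\label{T1}
Let $d\in[0,1]$ and $H_k\to0$. Consider sequences of $n_k$-point grids $\tau_k\subset(0,1]$ such that, with $\delta_k:=\delta(\tau_k)$,
\begin{equation}
n_k\to\infty,\qquad \liminf_{k\to\infty}\delta_k^{2H_k}\ge d.
\label{grid}
\end{equation}

{\rm (i)} For any such grids, the sequence $\overline{B^{H_k,\tau_k}}-\exn\overline{B^{H_k,\tau_k}}$ is tight. If $\overline{B^{H_k,\tau_k}}-b_k\todi Z$ along a subsequence for some $b_k\in\R$, then $Z\deq M(f)$ for some $f\in\cF_d$.

\smallskip

{\rm (ii)} For every $f\in\cF_d$ there are such grids and $b_k\in\R$ for which $H_k(\ln n_k)^2\to0$ and
\[
\overline{B^{H_k,\tau_k}}-b_k\todi M(f).
\]
\end{theo}

When $d=1$, the interval $[d/2,1-d/2]$ is a single point and $M(f)=W_{1/2}+{\rm const}$. Since $\Va\overline{B^{H,\tau}}\le1$ (see Section~\ref{S1}), the means pass to the limit, and we get
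\begin{equation}
\overline{B^{H_k,\tau_k}}-\exn\overline{B^{H_k,\tau_k}}\todi\zeta_0/\sqrt2
\quad\mbox{whenever}\quad n_k\to\infty,\quad H_k\ln\delta_k\to0.
\label{normal}
\end{equation}
No constraint~\eqref{grid} with $d<1$ ensures this for all grids, even if $H_k(\ln n_k)^2\to0$. Indeed, every normal law with variance in $[d/2,1-d/2]$ is then a limit, and $f=0$ on that interval gives the skewed limit
\[
\sqrt{d/2}\,\zeta_0+\sqrt{1-d}\,|\zeta_1|.
\]
For $d=0$ the limit can have an atom, $\max\{\zeta_0,0\}$ being an example.

The mean in~\eqref{normal} cannot always be replaced with $\sqrt{\ln n_k}$, even under all the conditions in~\eqref{BZ}. Take $H=(\ln n)^{-3}$, $T=\exp\{-(\ln n)^{11/4}\}$ and $\tau=\{iT/n\}_{i=1}^n$. Those conditions are met, but the Sudakov--Fernique comparison with the variables $T^H\zeta_i/\sqrt2$ yields
\[
\exn\overline{B^{H,\tau}}\le T^H\sqrt{\ln n}=\sqrt{\ln n}-(1+o(1))(\ln n)^{1/4}.
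\]

Part~(i) of Theorem~\ref{T1} comes from the following non-asymptotic result. Denote by $\Sigma_S$ the principal submatrix of $\Sigma$ on an index set $S$, and by $\one$ the all-ones vector. A positive definite matrix $\Sigma$ is said to obey the \emph{maximum principle} if
\begin{equation}
\Sigma_S^{-1}\one\ge0\quad\mbox{component-wise, for every non-empty }S.
\label{MP}
\end{equation}

\begin{theo}\label{T2}
Let $X$ be a centered Gaussian vector in $\R^n$ with non-singular covariance matrix $\Sigma$ and variances not exceeding one.

\smallskip

{\rm (i)} If \eqref{MP} holds, then for every $m\in\R^n$ there is an $f\in\cF_0$ such that
\begin{equation}
\overline{X+m}\deq M(f).
\label{id}
\end{equation}

{\rm (ii)} Conversely, if such an $f$ exists for every $m\in\R^n$, then \eqref{MP} holds.

\smallskip

{\rm (iii)} For $H\le1/2$, the vector $X=B^{H,\tau}$ satisfies \eqref{MP} for every finite $\tau\subset(0,1]$. For $1/2<H<1$ and any two-point $\tau\subset(0,1]$, there is no $f\in\cF_0$ with $\overline{B^{H,\tau}}\deq M(f)$.
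\end{theo}

The simplest non-trivial instance of~\eqref{id} is $\max\{\zeta_1,\zeta_2\}\deq\max_{1/2\le s\le1}W_s$. Condition~\eqref{MP} holds for the Green function of any transient symmetric Markov chain, since $\Sigma_S^{-1}\one$ is then the equilibrium measure of~$S$. So, after scaling, the theorem covers Gaussian free fields on finite graphs. For the fBM with $H<1/2$, the function $f$ is given by formula~\eqref{f} below.

The identity extends to $\overline{B^H_1}:=\max_{0\le t\le1}B^H_t$. Let $\He_\nu$ be the Hermite function, i.e., the solution to $w''-xw'+\nu w=0$ with $w(x)\sim x^\nu$ as $x\to\infty$.

\begin{theo}\label{T3}
For $H\in(0,1/2)$ there is a function $f_H\colon(0,1]\to[0,\infty)$ such that
\[
\overline{B^H_1}\deq\sup_{0<s\le1}\bigl(W_s+f_H(s)\bigr).
\]
The ratio $f_H(s)/\sqrt s$ is non-increasing and tends, as $s\downarrow0$, to the largest zero $c_H$ of $\He_{1/H-1}$.
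\end{theo}

In particular, $\overline{B^H_1}$ is stochastically dominated by $\max_{0\le s\le1}(W_s+c_H\sqrt s)$. For example, $c_{1/3}=1$ and $c_{1/4}=\sqrt3$. We do not have a closed form expression for~$f_H$.

\section{The proofs of the theorems}

Vectors and matrices are indexed by a finite set $V$. Inequalities between vectors are component-wise, $e_v$ is the $v$th unit vector, and $J:=\one\one^\top$. We write $C\succ0$ ($C\succeq0$) if $C$ is positive definite (semidefinite). The standard normal density and distribution function are $\varphi$ and~$\Phi$. Lemmas~\ref{Lmat}--\ref{Lfbm} are stated and proved in the Appendix.

\subsection{A normal distribution function for indefinite matrices}

Informally, running the BM in~\eqref{id} for time $s$ uses up the part $sJ$ of the covariance. The remainder $\Sigma-sJ$ eventually ceases to be positive semidefinite, so we first extend the normal distribution function to matrices of that kind.

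Call a pair $(\Sigma,h)$, where $\Sigma\succ0$ and $h\in\R^V$, \emph{positive} if $\Sigma_S^{-1}h_S>0$ for all non-empty $S\subset V$. Set
\[
\cA_V:=\{\Sigma-shh^\top:\ (\Sigma,h)\mbox{ is positive},\ s\ge0\}.
\]
For $C\in\cA_V$ and $y\in\R^V$, let
\begin{equation}
U(C,y):=\sum_{S\subset V:\ C_S\succ0}(-1)^{|S|}\,\pr(\xi^S>y_S),\qquad \xi^S\sim N(0,C_S),
\label{U}
\end{equation}
where the term with $S=\emptyset$ equals one. Introduce the open sets
\[
O(C):=\{y:\ y_v>0\mbox{ whenever }C_{vv}=0\},\qquad \Omega(C):=\{y\in O(C):\ U(C,y)>0\}.
\]
Let $D(C)$ be the connected component of $\Omega(C)$ that contains $(K,\infty)^V$ for large $K$, and put
\[
u(C,y):=U(C,y)\,\ind(y\in D(C)).
\]
Clearly $0\le u\le2^{|V|}$, and $u(C,\cdot)$ is continuous on $O(C)$ and vanishes outside it. If $C_{vv}\le0$, then $U(C,y)$ does not depend on~$y_v$. If $C\succ0$, then by inclusion--exclusion $U(C,\cdot)$ is the distribution function of $N(0,C)$, so that $D(C)=\R^V$.

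When $C_{vv}=\sigma^2>0$, we use the notation
\begin{equation}
V':=V\setminus\{v\},\quad y':=y_{V'},\quad c:=(C_{jv}/\sigma)_{j\in V'},\quad C^r:=C_{V'}-rcc^\top,\quad r\in[0,1].
\label{not}
\end{equation}
Thus $C^1$ is the Schur complement of $C_{vv}$ in $C$. By Lemma~\ref{Lmat}, $C^r\in\cA_{V'}$.

\begin{prop}
The following assertions hold for every $C\in\cA_V$.

\smallskip

{\rm (a)} If $C_{vv}=\sigma^2>0$, then $u(C,y)=\max\{Q(y),0\}$, where
\[
Q(y):=u(C^0,y')-\int_{y_v/\sigma}^\infty u(C^1,y'-zc)\varphi(z)\,dz.
\]

{\rm (b)} If $g\ge-C\lambda$ for some $\lambda\ge0$, then $D(C)+g\subset D(C)$.

\smallskip

{\rm (c)} Let $C_k\in\cA_V$, $C_k\to C$ and $y_k\to y$. Then $u(C_k,y_k)\to u(C,y)$ in each of two cases: {\rm (c1)} $y\in D(C)$; {\rm (c2)} $C_k\succeq C$ for all $k$, and there is no $v$ with $C_{vv}=y_v=0$.

\smallskip

{\rm (d)} If $g\in\R^V$ is such that $C_r:=C-rgg^\top\in\cA_V$ for all $r\in[0,1]$, then for every $y$
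\[
u(C,y)=\exn\bigl[u(C_1,y+W_1g);\ y+W_rg\in D(C_r)\mbox{ for all }r\in[0,1]\bigr].
\]
\end{prop}

\begin{proof}
We use induction on $|V|$, the case $V=\emptyset$ (where $u=1$) being trivial. Suppose that (a)--(d) hold for all smaller index sets.

\smallskip

(a) Fix $y$ and set $a:=y_v/\sigma$, $\gamma(z):=u(C^1,y'-zc)$. By Lemma~\ref{Lmat}(ii), assertion~(b) for $C^r$ applies to the positive multiples of~$-c$. Hence
\[
\{z\in\R:\ y'-zc\in D(C^r)\}=(\beta(r),\infty)
\]
for some $\beta(r)\in[-\infty,\infty]$, and $\beta$ is u.s.c.\ by~(c1). In particular, $\gamma(z)>0$ iff $z>\beta(1)$. Assertion~(d) for $C^0$ and $g=-c$ gives
\begin{equation}
u(C^0,y'-xc)=\exn\bigl[\gamma(x+W_1);\ x+W_r>\beta(r)\mbox{ for all }r\in[0,1]\bigr],\quad x\in\R.
\label{kill}
\end{equation}
Taking $x=0$ and dropping the constraint, we see that $Q(y)\le\int_{-\infty}^a\gamma(z)\varphi(z)\,dz$. Therefore
\begin{equation}
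Q(y)>0\quad\Longrightarrow\quad y'\in D(C^0)\ \mbox{ and }\ \beta(1)<a.
\label{imp}
\end{equation}

For $S\subset V'$ one has $C_{S\cup\{v\}}\succ0$ iff $C^1_S\succ0$. Conditioning on the $v$th coordinate in those terms of~\eqref{U} that involve $v$, we obtain
\[
U(C,y)=U(C^0,y')-\int_a^\infty U(C^1,y'-zc)\varphi(z)\,dz.
\]
Together with~\eqref{imp}, this shows that $Q=U(C,\cdot)$ on $E:=\{Q>0\}$ and that $E\subset\Omega(C)$.

The function $u(C^1,\cdot)$ can be discontinuous only on the hyperplanes $\{y_j=0\}$ with $C^1_{jj}=0$. By Lemma~\ref{Lmat}(ii), a line with direction $c$ meets each of them just once. So $Q$ is continuous on $O(C)$ by dominated convergence. It follows that $E$ is open. It is also relatively closed in $\Omega(C)$: if $y_k\in E$ and $y_k\to y\in\Omega(C)$, then $Q(y)=\lim U(C,y_k)=U(C,y)>0$.

Next, $E$ is connected. Indeed, $Q$ is non-decreasing in $y_v$ and tends to $u(C^0,y')$ as $y_v\to\infty$, uniformly in~$y'$. The projections of two points of $E$ onto $\R^{V'}$ can be joined by a path in $D(C^0)$, on which $u(C^0,\cdot)$ is bounded away from zero. Lifted to a high enough level of $y_v$, this path lies in $E$, and so do the two segments joining its ends to the given points. Finally, $K\one\in E$ for all large $K$. Hence $E=D(C)$, which proves~(a).

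\smallskip

(b) It suffices to consider $g=te_v$ and $g=-tCe_v$ with $t>0$. For $g=te_v$ the claim follows from~(a) if $C_{vv}>0$, and from the definition of $D(C)$ otherwise. This covers all $g\ge0$, and hence also $g=-tCe_v$ when $C_{vv}\le0$, by Lemma~\ref{Lmat}(i).

Now let $C_{vv}=\sigma^2>0$ and $y\in D(C)$. By~\eqref{kill}, $Q(y-xCe_v/\sigma)=G_a(x)$, where
\begin{equation}
G_a(x):=\exn\,\gamma(x+W_1)\bigl[\ind\bigl(x+W_r>\beta(r)\mbox{ for all }r\in[0,1]\bigr)-\ind(x+W_1>a)\bigr].
\label{G}
\end{equation}
We know that $G_a(0)>0$ and, by~\eqref{imp}, that $\beta(1)<a$. Choose $a'\in(\beta(1),a)$ so close to $a$ that $G_{a'}(0)>0$. Lemma~\ref{Lsign} yields $G_{a'}(x)\ge0$ for all $x>0$. Since $\gamma>0$ on $(a',a)$, we get $G_a(x)>G_{a'}(x)\ge0$. By~(a), this means that $y-xCe_v/\sigma\in D(C)$.

\smallskip

(c) Suppose first that $C_{vv}>0$ for some $v$, and apply~(a) to $C_k$ and~$C$. It is enough to show that the first term in $Q$ converges, and that the integrand converges for almost all $z>a$. In case~(c1) this follows from~\eqref{imp} and~(c1) for~$V'$. In case~(c2) we have $C_k^0\succeq C^0$. We also have $C_k^1\succeq C^1$, because the quadratic form of the Schur complement is the minimum of the original form over the $v$th coordinate. Thus (c2) for $V'$ applies at $(C^0,y')$ and, by Lemma~\ref{Lmat}(ii), at $(C^1,y'-zc)$ for all but finitely many~$z$.

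Suppose now that all $C_{vv}\le0$. By Lemma~\ref{Lmat}(i), $(e_i+e_j)^\top C(e_i+e_j)<0$ for $i\ne j$, and the same is true of $C_k$ for large~$k$. For such a matrix $A$, only sets with $|S|\le1$ contribute to~\eqref{U}. Then $U(A,\cdot)$ is non-decreasing in each coordinate, $\Omega(A)$ is connected, and
\[
u(A,y)=\Bigl(1-\sum_v\psi(A_{vv},y_v)\Bigr)^+,\qquad
\psi(t,x):=\begin{cases}1-\Phi(x/\sqrt t),&t>0,\\ \ind(x\le0),&t=0,\\ 0,&t<0.\end{cases}
\]
The function $\psi$ is continuous off $\{0\}\times(-\infty,0]$, and its restriction to $\{t\ge0\}$ is continuous off the origin. This gives both~(c1) and~(c2).

\smallskip

(d) We may assume that $y\in D(C)$, as otherwise both sides vanish. Let $Y_r:=y+W_rg$, and let $\theta$ be the first $r\in[0,1]$ with $Y_r\notin D(C_r)$ ($\theta:=\infty$ if there is none). By~(c1), $\theta$ is the hitting time of a closed set by the process $(r,W_r)$, and $\theta>0$.

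Take a non-empty $S$ with $C_S\succ0$. There is a $\rho_S\in(0,\infty]$ such that $(C_r)_S\succ0$ iff $r<\rho_S$. Put $r_S:=\min\{\rho_S,1\}$ and $F_S(z):=\pr(\eta>z)$, where $\eta\sim N(0,(C_{r_S})_S)$ may be degenerate. Let $N^S$ be the continuous version of the bounded Brownian martingale
\[
N^S_r:=\exn\bigl[F_S((Y_{r_S})_S)\mid W_t,\ t\le r\bigr],\quad r\in[0,1].
\]
It is constant for $r\ge\rho_S$. For $r<\rho_S$ it coincides with the probability corresponding to $S$ in the sum~\eqref{U} for $U(C_r,Y_r)$, since $C_{r_S}+(r_S-r)gg^\top=C_r$. Set $N^\emptyset:=1$ and $N:=\sum_{S:\,C_S\succ0}(-1)^{|S|}N^S$. Then $N_r-U(C_r,Y_r)$ is a step function of $r$ that vanishes at $r=0$.

For $r<\theta$ we have $U(C_r,Y_r)=u(C_r,Y_r)$, which is continuous in $r$ by~(c1). The step function thus has no jumps before $\theta$, and
\[
N_r=u(C_r,Y_r)\quad\mbox{for all }r\in[0,1]\mbox{ with }r<\theta.
\]
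Almost surely there are no $r\in(0,1]$ and $v$ with $(C_r)_{vv}=(Y_r)_v=0$. Indeed, if $g_v\ne0$, then $(C_r)_{vv}$ vanishes for at most one, non-random, $r$. If $g_v=0$, the two equalities would contradict $y\in O(C)$. Since $C_r\succeq C_\theta$ for $r<\theta$, assertion~(c2) shows that
\[
N_\theta=\lim_{r\uparrow\theta}u(C_r,Y_r)=u(C_\theta,Y_\theta)=0\quad\mbox{a.s.\ on }\{\theta\le1\}.
\]
By optional stopping, $u(C,y)=N_0=\exn N_{\theta\wedge1}=\exn[u(C_1,Y_1);\,\theta=\infty]$.
\end{proof}

\subsection{The proof of Theorem~\ref{T2}}

(i) Assume first that $(\Sigma,\one)$ is positive, and define
\begin{equation}
f(s):=\inf\{x\in\R:\ x\one-m\in D(\Sigma-sJ)\}\in[-\infty,\infty).
\label{f}
\end{equation}
By part~(b) of the Proposition, $x\one-m\in D(\Sigma-sJ)$ iff $x>f(s)$, and $f$ is u.s.c.\ by~(c1). The matrix $\Sigma-J$ has no positive diagonal entries, so $U(\Sigma-J,\cdot)=1$. Part~(d) with $g=\one$ now reads
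\[
\pr(\overline{X+m}\le x)=u(\Sigma,x\one-m)=\pr\bigl(x+W_s>f(s)\mbox{ for all }s\in[0,1]\bigr)=\pr(M(f)<x),
\]
where we used the symmetry of~$W$. Hence $f\not\equiv-\infty$ on $[0,1]$ and~\eqref{id} holds.

In the general case, the pair $(\Sigma+\ep I,\one)$ is positive for $\ep>0$ by Lemma~\ref{Lmat}(iii). Apply the above to the matrix $(\Sigma+\ep I)/(1+\ep)$, let $\ep\to0$ and use Lemma~\ref{Lcomp}.

\medskip

(ii) Suppose that $\Sigma_S^{-1}\one$ has a negative component. Removing from $S$ the indices where this vector vanishes does not change its other components, so we may assume that all of them are non-zero. Take $m=0$ on $S$ and let the other components of $m$ tend to $-\infty$. By Lemma~\ref{Lcomp}, $\overline{X_S}\deq M(f)$ for some $f\in\cF_0$. We will show that this is impossible. To simplify notation, let $S=\{1,\ldots,n\}$.

On the hyperplane $\{\pi:\one^\top\pi=1\}$, the form $\pi^\top\Sigma\pi$ has the unique minimizer $\mu:=s_0\Sigma^{-1}\one$, with the value $s_0:=1/(\one^\top\Sigma^{-1}\one)$. As $\mu$ has a negative component, the minimum $s_*$ of this form over probability vectors satisfies $s_*>s_0$. If it is attained at $\pi$, then $\Sigma\pi\ge s_*\one$. The centered Gaussian vector $X':=X-(\pi^\top X)\Sigma\pi/s_*$ is independent of $\pi^\top X\sim N(0,s_*)$, so for $x>0$ and $s\in[0,1]$
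\[
\pr(W_s+f(s)\le-x)\ge\pr(\overline X\le-x)\ge\pr(\pi^\top X\le-x-1)\,\pr(X'\le\one).
\]
The last factor is positive. Letting $x\to\infty$, we see that $f=-\infty$ on $[0,s_*)$. Thus $M(f)$ is the sum of $W_{s_*}$ and an independent variable, whence
\begin{equation}
|\exn e^{it\overline X}|\le e^{-s_*t^2/2},\quad t\in\R.
\label{cf}
\end{equation}

On the other hand, $Z_0:=\mu^\top X\sim N(0,s_0)$ is independent of $X-Z_0\one$. On the event $\{\overline X=X_v\}$ one has $\overline X-Z_0=\sum_{j\ne v}\mu_j(X_v-X_j)$. Denoting by $p_v$ the density of $(X_v-X_j)_{j\ne v}$, we obtain
\[
e^{s_0t^2/2}\,\exn e^{it\overline X}=\sum_{v=1}^n\int_{[0,\infty)^{n-1}}\exp\Bigl\{it\sum_{j\ne v}\mu_jz_j\Bigr\}p_v(z)\,dz.
\]
The value $p:=p_v(0)>0$ is the same for all $v$, since these vectors of differences are related by linear maps with determinants $\pm1$. Integrating by parts once in each variable and using the Riemann--Lebesgue lemma, we find that
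\[
t^{n-1}e^{s_0t^2/2}\,\exn e^{it\overline X}\to p\sum_{v=1}^n\prod_{j\ne v}\frac{i}{\mu_j}=\frac{p\,i^{n-1}}{\mu_1\cdots\mu_n}\ne0\quad\mbox{as }t\to\infty.
\]
This contradicts~\eqref{cf}.

\medskip

(iii) For $H<1/2$, see Lemma~\ref{Lfbm}. For $H=1/2$, the vector $\Sigma_S^{-1}\one$ is a positive multiple of the unit vector at the first point of~$S$. For $1/2<H<1$ and two points, $\Sigma^{-1}\one$ is a positive multiple of $(\Sigma_{22}-\Sigma_{12},\Sigma_{11}-\Sigma_{12})$. The second component is negative because the increments are positively correlated, and so the first one is positive. The argument in~(ii) then rules out $\overline X\deq M(f)$. \qed

\subsection{The proof of Theorem~\ref{T1}}\label{S1}

(i) We may assume that $H_k<1/2$. Write $X:=B^{H_k,\tau_k}$, and let $\Sigma$ be its covariance matrix. For $\rho\in[0,1]$, put $X^\rho:=\rho X+\sqrt{1-\rho^2}\,\widetilde X$, where $\widetilde X$ is an independent copy of~$X$. Let $\iota$ and $\iota_\rho$ be the a.s.\ unique indices of the maxima of $X$ and~$X^\rho$. Following Chatterjee~\cite{Ch}, we will combine the Gaussian covariance identity and hypercontractivity:
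\begin{gather}
\Co(F(X),G(X))=\int_0^1\exn\,\nabla F(X)^\top\Sigma\,\nabla G(X^\rho)\,d\rho,\label{cov}\\
\pr(X\in A,\,X^\rho\in A)\le\pr(X\in A)^{2/(1+\rho)}.\label{hyp}
\end{gather}
Here $A$ is a Borel set, and $F,G$ are locally Lipschitz functions that are square integrable together with their gradients. By~\eqref{cov}, $\Va\overline X=\int_0^1\exn\Sigma_{\iota,\iota_\rho}\,d\rho\le1$, which gives tightness.

Now pass to the subsequence along which $\overline X-b_k\todi Z$. We have $\overline X\deq M(f_k)$, where $f_k$ is given by~\eqref{f} with $m=0$. All the entries of $\Sigma$ are at least $\delta_k^{2H_k}/2$, and $\Sigma^{-1}\one>0$ by Lemma~\ref{Lfbm}. Hence $1=(\Sigma\Sigma^{-1}\one)_1\ge\frac12\delta_k^{2H_k}\one^\top\Sigma^{-1}\one$. For $s<\delta_k^{2H_k}/2$ this implies that $\Sigma-sJ\succ0$, and so $f_k(s)=-\infty$. By Lemma~\ref{Lcomp} applied to $f_k-b_k$, we get $Z\deq M(f)$ for an $f\in\cF_0$ that equals $-\infty$ on $[0,d/2)$.

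It remains to show that $f=-\infty$ on $(1-d/2,1]$ when $d>0$. Sudakov's lower bound gives $\exn\overline X\ge{\rm const}\cdot\delta_k^{H_k}\sqrt{\ln n_k}\to\infty$, so $\overline X\to\infty$ in probability. As $\pr(\iota=i)\le1-\Phi(x)+\pr(\overline X\le x)$ for any $x>0$, we have $p_k:=\max_i\pr(\iota=i)\to0$. By~\eqref{hyp},
\[
\pr(\iota=\iota_\rho)\le\sum_i\pr(\iota=i)^{2/(1+\rho)}\le p_k^{(1-\rho)/(1+\rho)},
\]
and therefore $\ep_k:=\int_0^1\pr(\iota=\iota_\rho)^{1/2}d\rho\to0$.

Set $L_k(t):=\exn e^{t(\overline X-\exn\overline X)}\ge1$ for $t\ge0$. By~\eqref{cov},
\[
L_k'(t)=t\int_0^1\exn\,e^{t(\overline X-\exn\overline X)}\,\Sigma_{\iota,\iota_\rho}\,d\rho.
\]
The bound $\Sigma_{ij}\le1$ yields $L_k(t)\le e^{t^2/2}$. The bound $\Sigma_{ij}\le1-\delta_k^{2H_k}/2+\ind(i=j)$ and the Cauchy--Schwarz inequality then yield
\[
L_k'(t)/L_k(t)\le t\bigl(1-\delta_k^{2H_k}/2\bigr)+te^{t^2}\ep_k.
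\]
Thus $\limsup_kL_k(t)\le e^{(1-d/2)t^2/2}$. By tightness, $|\exn\overline X-b_k|\le K$ for some constant $K$. Fatou's lemma now shows that, for all $s\in[0,1]$ and $t>0$,
\[
e^{tf(s)+st^2/2}\le\exn e^{tM(f)}\le e^{Kt+(1-d/2)t^2/2}.
\]
Letting $t\to\infty$, we conclude that $f(s)=-\infty$ for $s>1-d/2$.

\medskip

(ii) Fix a finite set of distinct points $s_j\in[d/2,1-d/2]\cap(0,1)$ and integers $N_j\ge1$, and put $v_j:=\min\{s_j,1-s_j\}$. Consider the grid $\tau(H)$ formed by the points
\[
t_{j,i}:=\begin{cases}\ell_{j,i},&s_j\le1/2,\\ 1-\ell_{j,i},&s_j>1/2,\end{cases}
\qquad \ell_{j,i}:=\frac{i}{N_j+1}(2v_j)^{1/(2H)},\quad 1\le i\le N_j.
\]
As $H\to0$, one has $t_{j,i}^{2H}\to s_j+v_j$. For $(j,i)\ne(j',i')$, the quantity $|t_{j,i}-t_{j',i'}|^{2H}$ tends to $2\max\{v_j,v_{j'}\}$ if $s_j,s_{j'}$ are both $\le1/2$ or both $>1/2$, and to one otherwise. In either case the limit equals $|s_j-s_{j'}|+v_j+v_{j'}$. Therefore $\lim_{H\to0}\delta(\tau(H))^{2H}\ge d$ and
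\begin{equation}
\bigl(B^H_{t_{j,i}}\bigr)_{j,i}\todi\bigl(W_{s_j}+\sqrt{v_j}\,\zeta_{j,i}\bigr)_{j,i}.
\label{clusters}
\end{equation}
(For $s_j\le1/2$, the limit has the form of the comparison vector used in~\cite{BZ}.)

Given $a_j\in\R$, choose $N_j:=\lceil\exp\{(b+a_j)^2/(2v_j)\}\rceil$. Since $\max_{i\le N}\zeta_i-\sqrt{2\ln N}\to0$ in probability as $N\to\infty$, we have
\begin{equation}
\max_{j,i}\bigl(W_{s_j}+\sqrt{v_j}\,\zeta_{j,i}\bigr)-b\todi\max_j(W_{s_j}+a_j)\quad\mbox{as }b\to\infty.
\label{levels}
\end{equation}
The right-hand side can be made arbitrarily close in law to $M(f)$. For $d=1$, take the single point $s_1=1/2$ and $a_1=f(1/2)$. For $d<1$, divide $[d/2,1-d/2]$ into short closed intervals and discard those on which $f\equiv-\infty$. Let $s_j$ be the midpoints of the remaining ones, and $a_j$ the maxima of $f$ over them. The error is then bounded by the modulus of continuity of~$W$.

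By~\eqref{clusters} and~\eqref{levels}, for each integer $p\ge1$ we can fix the $s_j$, $N_j$ and $b$ so that $n:=\sum_jN_j\ge p$ and the following holds for all $k\ge k_p$, with some $k_p>k_{p-1}$. The L\'evy distance between the laws of $\overline{B^{H_k,\tau(H_k)}}-b$ and $M(f)$ is at most $1/p$, while $\delta(\tau(H_k))^{2H_k}\ge d-1/p$ and $H_k(\ln n)^2\le1/p$. Using the $p$th choice for $k_p\le k<k_{p+1}$ gives the required $\tau_k$ and~$b_k$. \qed

\subsection{The proof of Theorem~\ref{T3}}

For a finite $\tau\subset(0,\infty)$, define $f_\tau$ by~\eqref{f} with $m=0$ and $\Sigma$ the covariance matrix of the fBM on~$\tau$. Note that $y\in D(C)$ implies $y'\in D(C_{V'})$. This follows from~\eqref{imp} if $C_{vv}>0$, and otherwise from the fact that $\Omega(C)$ is the product of $\Omega(C_{V'})$ and an interval. So $f_\tau$ increases with~$\tau$. Put $f_H:=\sup_{\tau\subset(0,1]}f_\tau$ on $(0,1]$. Then $0\le f_H\le\exn\overline{B^H_1}$, because $f_{\{t\}}(t^{2H})=0$ and $f_\tau\le\exn M(f_\tau)$.

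Choose a countable subset of $(0,1]$ over which the graph of $f_H$ is dense in the whole graph. Take increasing grids $\tau_k$ with dense union such that $f_{\tau_k}\uparrow f_H$ on that subset. As $f_\tau(0)=-\infty$, we have $M(f_{\tau_k})\uparrow\sup_{0<s\le1}(W_s+f_H(s))$, while $\overline{B^{H,\tau_k}}\uparrow\overline{B^H_1}$. This proves the identity in law.

Since $D(sC)=\sqrt s\,D(C)$, the self-similarity of the fBM gives
\[
f_H(s)/\sqrt s=\sup\bigl\{f_\tau(1):\ \tau\subset(0,s^{-1/(2H)}]\bigr\}.
\]
So this ratio is non-increasing and has a limit $c_*\in[0,\infty]$ as $s\downarrow0$. To identify $c_*$, we use two known results. As $\ep\downarrow0$,
\[
\pr(\overline{B^H_1}\le\ep)=\ep^{1/H-1+o(1)},\qquad
\pr\Bigl(\max_{0\le s\le s_0}(W_s+x\sqrt s)\le\ep\Bigr)=\ep^{\nu(x)+o(1)}.
\]
The first relation is due to Molchan~\cite{Mo} (see \cite{Moe,HN} for sharper forms). The second one holds for fixed $x\ge0$ and $s_0>0$, where $\nu\colon[0,\infty)\to[1,\infty)$ is the continuous increasing bijection such that $x$ is the largest zero of $\He_{\nu(x)}$, see~\cite{No,Uc}. If $0\le x<c_*$, then $f_H(s)\ge x\sqrt s$ near zero, and hence $\nu(x)\le1/H-1$. Thus $c_*\le c_H$. As $f_H(s)\le c_*\sqrt s$ on $(0,1]$, we also have $\nu(c_*)\ge1/H-1$, that is, $c_*\ge c_H$. \qed

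\appendix
\section*{Appendix}

Here we prove the four auxiliary statements used above. None of them relies on the Proposition or on the theorems.

\begin{lemo}\label{Lmat}
{\rm (i)} If $C\in\cA_V$ and $C_{vv}\le0$, then $C_{jv}<0$ for all $j\ne v$.

{\rm (ii)} Let $C\in\cA_V$ and $C_{vv}=\sigma^2>0$. In the notation~\eqref{not}, for each $r\in[0,1]$ one has $C^r\in\cA_{V'}$, and $C^r\lambda\ge c$ for some $\lambda\ge0$. Moreover, $c_j\ne0$ whenever $C^1_{jj}=0$.

{\rm (iii)} If $\Sigma\succ0$ satisfies~\eqref{MP} and $\ep>0$, then $(\Sigma+\ep I,\one)$ is positive.
\end{lemo}

\begin{proof}
For any $\Sigma\succ0$ and $h$, let $\mu^S$ be the vector $\Sigma_S^{-1}h_S$ extended by zeros, with $\mu^\emptyset:=0$. For $v\in S$, the vector $\Sigma(\mu^S-\mu^{S\setminus\{v\}})$ vanishes on $S\setminus\{v\}$. Hence
\begin{equation}
h_v-(\Sigma\mu^{S\setminus\{v\}})_v=\kappa\mu^S_v,\qquad\kappa:=1/(\Sigma_S^{-1})_{vv}>0.
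\label{eq}
\end{equation}
Using~\eqref{eq}, one checks by substitution that adding $\ep\ge0$ to $\Sigma_{vv}$ replaces $\mu^S$, for $S\ni v$, with
\begin{equation}
\bigl(\kappa\mu^S+\ep\mu^{S\setminus\{v\}}\bigr)/(\kappa+\ep).
\label{noise}
\end{equation}
Doing this with $\ep>0$ for each $v$ in turn replaces $\mu^S$ with a combination of all the $\mu^R$, $R\subset S$, with positive weights. For $h=\one$ one has $\mu^{\{i\}}_i>0$, and (iii) follows.

Now let $C=\Sigma-shh^\top$ with a positive pair $(\Sigma,h)$. By~\eqref{eq},
\begin{equation}
(\Sigma\mu^S)_j<h_j\quad\mbox{for all }j\notin S.
\label{pot}
\end{equation}
For $S=\emptyset$ this says that $h>0$. For $S=\{v\}$ it gives $\Sigma_{jv}<\Sigma_{vv}h_j/h_v$, and so
\begin{equation}
C_{jv}<C_{vv}h_j/h_v,\quad j\ne v.
\label{off}
\end{equation}
This proves~(i). It also proves the last claim in~(ii), since $c_j=C^1_{jj}=0$ would mean that $C_{jv}=C_{jj}=0$.

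Let $C_{vv}=\sigma^2>0$ and $w:=(\Sigma_{jv})_{j\in V'}$. A direct computation shows that
\[
C^1=\widehat\Sigma-\frac{s\Sigma_{vv}}{C_{vv}}\,\hat h\hat h^\top,\qquad
\widehat\Sigma:=\Sigma_{V'}-\frac{ww^\top}{\Sigma_{vv}},\quad \hat h:=h_{V'}-\frac{h_vw}{\Sigma_{vv}}.
\]
Eliminating the $v$th unknown from the system defining $\mu^{S\cup\{v\}}$, we get $\widehat\Sigma_S^{-1}\hat h_S=(\mu^{S\cup\{v\}})_S>0$ for $S\subset V'$. Thus $C^1\in\cA_{V'}$. For $0<r<1$, the matrix $C^r$ is the Schur complement obtained after raising $C_{vv}$ to $C_{vv}/r$. That change keeps the matrix in $\cA_V$ by~\eqref{noise}, so $C^r\in\cA_{V'}$ as well. The case $r=0$ is obvious.

Finally, let $\lambda$ minimize $(e_v-\lambda)^\top\Sigma(e_v-\lambda)$ over $\lambda\ge0$ with $\lambda_v=0$. Then $\Sigma\lambda\ge\Sigma e_v$ on $V'$, with equality on the support $S$ of~$\lambda$. By~\eqref{pot},
\[
h^\top\lambda=(\mu^S)^\top\Sigma\lambda=(\Sigma\mu^S)_v<h_v.
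\]
Regarding $\lambda$ as a vector in $\R^{V'}$, we deduce that $C_{V'}\lambda\ge\sigma c$ and, by~\eqref{off}, that $c^\top\lambda\le\sigma h^\top\lambda/h_v<\sigma$. Hence $C^r\lambda\ge(\sigma-rc^\top\lambda)c$, and it remains to divide $\lambda$ by the positive number $\sigma-rc^\top\lambda$.
\end{proof}

\begin{lemo}\label{Lsign}
Let $\gamma\ge0$ be bounded and measurable, $\beta\colon[0,1]\to[-\infty,\infty]$ be u.s.c., and $a\in\R$. Then there are no $x_1<x_2$ for which the function~\eqref{G} satisfies $G_a(x_1)>0>G_a(x_2)$.
\end{lemo}

\begin{proof}
Let $\mathcal S$ be the class of bounded measurable functions with the stated property. It is closed under bounded pointwise limits, and under replacing the values on a left half-line with non-positive bounded ones. It is also closed under convolution with the $N(0,t)$ density~$\varphi_t$. Indeed, if $G\in\mathcal S$ takes both signs, then $(z-x_0)G(z)\ge0$ for some $x_0$ and all $z$, and so
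\[
\frac{(G*\varphi_t)(x)}{\varphi_t(x-x_0)}=\int G(z)\,e^{(z-x_0)x/t}\,e^{(x_0^2-z^2)/(2t)}\,dz
\]
is non-decreasing in~$x$.

Suppose first that the constraint in~\eqref{G} is imposed only at times $0=r_0<\cdots<r_N=1$. Let $G^{(j)}(x)$ be the analogous expectation for the BM started from $x$ at time $r_j$, with the constraints at $r_j,\ldots,r_N$. Then $G^{(j)}(x)\le0$ for $x\le\beta(r_j)$. For $x>\beta(r_j)$, it equals $\gamma(x)\ind(x\le a)\ge0$ if $j=N$, and $(G^{(j+1)}*\varphi_{r_{j+1}-r_j})(x)$ if $j<N$. By backward induction, $G^{(0)}\in\mathcal S$.

In general, the constraint in~\eqref{G} says that $Z:=\max_r(\beta(r)-W_r)<x$. A countable dense subset of the graph of $\beta$ provides non-random increasing finite sets of times over which the maxima $Z_N$ of $\beta-W$ increase to~$Z$. Then $\ind(Z<x)=\lim_{\ep\downarrow0}\lim_{N\to\infty}\ind(Z_N+\ep<x)$. Applying the previous paragraph to $\beta+\ep$ and passing to the limit, we get $G_a\in\mathcal S$.
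\end{proof}

\begin{lemo}\label{Lcomp}
If $f_k\in\cF_0$ and $M(f_k)\todi Z$, then $Z\deq M(f)$ for some $f\in\cF_0$. If, in addition, $f_k=-\infty$ on $[0,s_k)$, then one can take $f=-\infty$ on $[0,\liminf s_k)$.
\end{lemo}

\begin{proof}
As $|M(f_k)-\max f_k|\le\max_{s\le1}|W_s|$, the sequence $\max f_k$ is bounded. So the compact sets $K_k:=\{(s,z):0\le s\le1,\ 0\le z\le e^{f_k(s)}\}$ converge along a subsequence in the Hausdorff metric. The limit $K$ contains $[0,1]\times\{0\}$, is not equal to it, and with each point $(s,z)$ contains $\{s\}\times[0,z]$. Hence $K$ is a set of the same form for some $f\in\cF_0$, and this $f$ equals $-\infty$ on $[0,\liminf s_k)$. Along the subsequence, $e^{M(f_k)}=\max_{(s,z)\in K_k}ze^{W_s}\to e^{M(f)}$ a.s.
\end{proof}

The last lemma is essentially known, as the covariance of the fBM with $H<1/2$ is proportional to the Green function of a symmetric stable process killed at the origin~\cite{MR}. We give a direct proof of the strict inequality that we need.

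\begin{lemo}\label{Lfbm}
Let $H<1/2$, and let $\Sigma$ be the covariance matrix of the fBM on a finite set $\tau\subset(0,\infty)$. Then $(\Sigma,\one)$ is positive.
\end{lemo}

\begin{proof}
It is well known that $\Sigma\succ0$. As $\tau$ is arbitrary, it suffices to show that $\Sigma^{-1}\one>0$. Let $\pi$ minimize $\pi^\top\Sigma\pi$ over probability vectors, with the minimal value $a>0$. Then $(\Sigma\pi)_j\ge a$, with equality when $\pi_j>0$. Put $q:=1/(2H)>1$, $s_j:=t_j^{2H}$ and
\[
\Psi(s):=\sum_j\pi_j\,\exn B^H_{s^q}B^H_{t_j}=\frac12\sum_j\pi_j\bigl(s+s_j-|s^q-s_j^q|^{1/q}\bigr),\quad s\ge0.
\]
This function is continuous and bounded, $\Psi(0)=0$ and $\Psi(s_j)=(\Sigma\pi)_j$. For $0<s\ne s_j$,
\[
\frac{d^2}{ds^2}|s^q-s_j^q|^{1/q}=-(q-1)s_j^q\,s^{q-2}\,|s^q-s_j^q|^{1/q-2}<0.
\]
So $\Psi$ is strictly convex on each of the intervals into which the points $s_j$ with $\pi_j>0$ divide $(0,\infty)$. Being bounded, it decreases on the last of them. Therefore $\Psi<a$ away from those points. As $\Psi(s_j)\ge a$ for all $j$, every $\pi_j$ is positive, and $\Sigma^{-1}\one=\pi/a>0$.
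\end{proof}

\end{document}
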